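# Relaxed Hybrid Steepest-Descent Methods without a Common Fixed Point: Necessary and Sufficient Control Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a Lipschitzian, strongly monotone operator on a real Hilbert space. We study the relaxed hybrid steepest-descent method for $N\ge2$ mappings that need not have a common fixed point. The steps $\lambda_n$ vanish and vary slowly, and the relaxations $\alpha_n$ satisfy $\sum(1-\alpha_n)\lambda_n=\infty$. Suppose first that the order is cyclic, $\alpha_n\to0$ and $\sum|\alpha_{n+N}-\alpha_n|<\infty$. The iterates approach a cycle in norm, for all nonexpansive mappings that have a cycle, if and only if $\alpha_n/\lambda_n$ has a finite limit in a mean sense on each residue class modulo $N$. These limits enter the variational inequality that selects the cycle. For projections onto $N\ge3$ bounded closed convex sets, the exact condition is instead $\alpha_n^2=o(\lambda_n)$ in the mean. The latter result follows from a criterion that covers arbitrary relaxations and every order giving each set a definite share of the work. An application to the constrained generalized pseudoinverse is given.

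*Key words and phrases:* relaxed hybrid steepest-descent method, inconsistent constraints, limit cycles, strong convergence, constrained generalized pseudoinverse.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $N\ge2$, and $F:H\to H$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone on all of $H$. For a nonempty closed convex set $C$, exactly one $u^*\in C$ satisfies

$$\mathrm{VI}(F,C)\qquad\langle Fu^*,v-u^*\rangle\ge0\quad\forall v\in C.$$

When $C$ is the common fixed point set of nonexpansive mappings $T_1,\dots,T_N:H\to H$, the hybrid steepest-descent method of Yamada [1] finds $u^*$ without projecting onto $C$; see also [2, 3]. Zeng, Ansari and Wu [4] added a relaxation parameter. We write their scheme for an arbitrary order $r(n)\in\{1,\dots,N\}$.

**Algorithm.** Given $\{\alpha_n\}\subset[0,1)$, $\{\lambda_n\}\subset(0,1)$ and $u_0\in H$, put

$$u_{n+1}=\alpha_nu_n+(1-\alpha_n)\big[T_{r(n)}u_n-\lambda_nF(T_{r(n)}u_n)\big].\tag{1}$$

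Algorithm (II) of [4] is the case of the *cyclic order* $r(n)\equiv n+1\pmod N$. We have shifted the index of $\lambda_n$ and absorbed the constant $\mu$ of [4] into $F$.

**Theorem 1.1.** (See [4, Theorem 3.2].) *Let the order be cyclic and $C=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Suppose that the composition of the mappings over any $N$ consecutive steps has fixed point set $C$. If $\alpha_n\to0$, $\sum|\alpha_{n+N}-\alpha_n|<\infty$, $\lambda_n\to0$, $\sum\lambda_n=\infty$ and $\lambda_n/\lambda_{n+N}\to1$, then $u_n\to u^*$.*

In this theorem $\alpha_n$ may vanish arbitrarily slowly, and it has no influence on the limit. We ask what the relaxation does when the mappings have no common fixed point. **For which parameters does (1) still converge, and what does it compute?**

In the cyclic order the natural limits are *cycles*, that is, tuples $y\in H^N$ with $y_i=T_iy_{i-1}$, where indices are taken modulo $N$. In general, we say that $\{u_n\}$ *converges along the order* if each subsequence $\{u_n:r(n)=i\}$ converges in norm.

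Cycles of projections go back to Gubin, Polyak and Raik [5]. For $N\ge3$ they have no variational characterization [6]. De Pierro [7] conjectured that strong under-relaxation leads to least-squares solutions. Baillon, Combettes and Cominetti [8] proved convergence under additional hypotheses, and Cominetti, Roshchina and Williamson [9] gave a counterexample in $\mathbb R^3$. These works have no operator $F$; see also the survey [10]. A particular least-squares solution can be selected by parallel methods [1, 11], or by the regularized incremental method of [12] under sufficient conditions on its parameters. We know of no earlier necessary and sufficient condition for (1) in the inconsistent case.

Put $\beta_n=1-\alpha_n$ and $\gamma_n=\beta_n\lambda_n$. For a finite interval $I$ of integers, write $\gamma(I)=\sum_{n\in I}\gamma_n$. A real or complex sequence $\{a_n\}$ is *negligible* if for every $\varepsilon>0$

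$$\Big|\sum_{n\in I}a_n\Big|\le\varepsilon\,(1+\gamma(I))\quad\text{whenever }\min I\text{ is large enough.}$$

This is the meaning of "$a_n=o(\gamma_n)$ in the mean". Our control conditions are as follows.

**(C1)** $\lambda_n\to0$ and $\sum\gamma_n=\infty$.

**(C2)** $\{|\lambda_{n+1}-\lambda_n|\}$ is negligible.

**(C3)** There is $L$ such that, for every interval $I$ with $\sum_{n\in I}\beta_n\ge L$ and every $i$, we have $\sum_{n\in I,\,r(n)=i}\beta_n\ge1$.

Condition (C2) holds if $\lambda_n$ is nonincreasing, or if $\sup\alpha_n<1$ and $\lambda_n/\lambda_{n+1}\to1$. Condition (C3) holds for the cyclic order if $\sup\alpha_n<1$.

Theorem 3.1 answers the question for nonexpansive mappings in cyclic order, under (C1), (C2) and the hypotheses on $\alpha_n$ in Theorem 1.1. Theorem 3.2 answers it for projections under (C1)–(C3) alone. For example, take the cyclic order, $\alpha_n=(n+2)^{-a}$ and $\lambda_n=(n+2)^{-b}$, with $a>0$ and $0<b\le1$. Theorem 1.1 admits all these choices. Without a common fixed point, the answer is the following.

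| Class of problems | Convergence along the order for the whole class |
|---|---|
| nonexpansive mappings that have a cycle | if and only if $a\ge b$ |
| projections onto $N\ge3$ bounded closed convex sets | if and only if $a>b/2$ |
| projections onto two bounded closed convex sets | always |

Three ideas used below have earlier sources. It is familiar from hierarchical fixed point methods [13] that a limiting ratio of parameters can enter a variational inequality. Comparison with a trajectory driven by data frozen at the solution is used for shuffled gradient methods in [14]. Our test sets in $\mathbb R^3$ are built around parallel segments, as are those of [9].

## 2. Preliminaries

The letters $c$ and $M$ denote positive constants that may change from line to line. Call $\{a_n\}$ *moderate* if $\sum_{n\in I}|a_n|\le M(1+\gamma(I))$ for all intervals $I$. Negligible sequences and moderate sequences both form vector spaces invariant under shifts of the index. Sequences that are $o(\gamma_n)$ are negligible, and so are the increments of a convergent sequence.

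**Lemma 2.1.** *The product $\{a_nt_n\}$ is negligible in each of the following cases:*

(i) *$\{a_n\}$ is moderate and $t_n\to0$;*

(ii) *$\{a_n\}$ is negligible, $\{t_n\}$ is bounded and $\{t_{n+1}-t_n\}$ is moderate.*

*Proof.* Case (i) is immediate. Every interval $I$ splits into at most $1+2\gamma(I)$ intervals $I'$ with $\gamma(I')\le1$. Summation by parts on each $I'$ proves (ii). ∎

**Lemma 2.2.** *Let $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Suppose that $s_n\ge0$ and, for large $n$,*

$$s_{n+1}\le(1-c\gamma_n)s_n+b\gamma_n+a_n,$$

*where $c>0$, $b\ge0$ and $\{a_n\}$ is negligible. Then $\limsup s_n\le b/c$.*

*Proof.* Fix $\delta>0$ and put $t=b/c+\delta$. If $m$ is large and $s_k\ge t$ on $I=[m,n)$, summation gives $s_n\le s_m+\delta-c\delta\gamma(I)/2$. Hence $s_k<t$ infinitely often. For large $n$, let $k<n$ be the last such index. Since $a_k\to0$, we obtain $s_n\le s_{k+1}+\delta\le t+\delta+o(1)$. ∎

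**Lemma 2.3.** (See [15] for (i) and (ii), and [16, Lemma 2.5] for (iii).)

(i) *The fixed point set of a nonexpansive $T:H\to H$ is closed and convex. It contains every weak cluster point of a bounded sequence with $x_n-Tx_n\to0$. It is nonempty if $T$ maps a nonempty bounded closed convex set into itself.*

(ii) *The variational inequality of an operator that is Lipschitzian and strongly monotone on a nonempty closed convex set has a unique solution in that set.*

(iii) *If $s_n\ge0$ and $s_{n+1}\le(1-b_n)s_n+o(b_n)+a_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\sum|a_n|<\infty$, then $s_n\to0$.*

Let $e_1,\dots,e_N$ be the unit row vectors of $\mathbb R^N$, and define

$$p_0=(1/N,\dots,1/N),\qquad p_{n+1}=\alpha_np_n+\beta_ne_{r(n)}.\tag{2}$$

This sequence depends only on the *schedule* $\{(r(n),\alpha_n)\}$. We say that the schedule has *profile* $Q$ if $p_n-q_{r(n)}\to0$, where $Q=(q_{ij})$ is a stochastic matrix with rows $q_i$. In that case put

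$$k_i=q_i-e_i,\qquad\rho_n=\operatorname{dist}\big(p_n-q_{r(n)},\ \mathbb Rk_{r(n)}\big).$$

Thus $\rho_n$ is the distance from $p_n$ to the line through $e_{r(n)}$ and $q_{r(n)}$.

**Lemma 2.4.** *Assume (C1) and (C3), and let the schedule have profile $Q$. Then $Q$ is irreducible. If $\pi$ is its stationary probability vector, there is $M_0$ such that for all intervals $I$*

$$\Big\|\sum_{n\in I}\beta_n(e_{r(n)}-\pi)\Big\|\le M_0\Big(1+\sum_{n\in I}\beta_n\|p_n-q_{r(n)}\|\Big).\tag{3}$$

*The vectors $k_i$ are nonzero and span the hyperplane of vectors with zero sum. They are pairwise nonparallel if $N\ge3$.*

*Proof.* For $I=[m,m')$ and $\sigma=\sum_I\beta_ne_{r(n)}$, (2) gives

$$\sigma-\sigma Q=p_{m'}-p_m+\sum_I\beta_n(p_n-q_{r(n)}).\tag{4}$$

Take $m=0$, divide by $\sum_I\beta_n$, and let $m'\to\infty$ along a subsequence. We obtain a probability vector $\pi=\pi Q$, whose entries are positive by (C3).

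Suppose that a proper nonempty set $J$ of indices satisfies $q_{ij}=0$ for $i\in J$, $j\notin J$. Summing $\pi=\pi Q$ over $J$ shows that also $q_{ij}=0$ for $i\notin J$, $j\in J$. There are infinitely many $n$ with $r(n)\in J$ and $r(n+1)\notin J$. Along these, the mass of $J$ under $p_{n+1}$ tends to $1$ by (2), while its mass under $q_{r(n+1)}$ is $0$. This contradiction proves irreducibility.

The solutions of $v=vQ$ are therefore the multiples of $\pi$. So $v\mapsto v-vQ$ is injective on vectors with zero sum, and (3) follows from (4). Also, $\sum\pi_ik_i=0$ is the only linear relation among the $k_i$, up to a factor. ∎

Let $C_1,\dots,C_N\subset H$ be nonempty, closed and convex, with projections $P_i$. A *$Q$-equilibrium* is a tuple $y\in H^N$ such that

$$y_i=P_i\Big(\sum_jq_{ij}y_j\Big),\qquad1\le i\le N.$$

The right-hand side is nonexpansive for the Hilbert norm $(\sum\pi_i\|y_i\|^2)^{1/2}$. By Lemma 2.3, equilibria exist when the sets are bounded. Whenever they exist, exactly one of them satisfies

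$$\sum_i\pi_i\langle Fy_i,y_i'-y_i\rangle\ge0\quad\text{for all }Q\text{-equilibria }y'.\tag{5}$$

## 3. Convergence Criteria for the Relaxed Algorithm

Let $\chi_i(n)=1$ if $r(n)=i$, and $\chi_i(n)=0$ otherwise. Within a formula for step $n$ we often write $r$ for $r(n)$.

**Theorem 3.1.** *Let the order be cyclic. Assume (C1), (C2), $\alpha_n\to0$ and $\sum|\alpha_{n+N}-\alpha_n|<\infty$. The following are equivalent.*

(a) *For all $H$, $F$, $u_0$ and all nonexpansive $T_1,\dots,T_N$ that have a cycle, $\{u_n\}$ converges along the order.*

(b) *Statement* (a) *holds for $H=\mathbb R^2$ and operators of the form $Fu=u-a$.*

(c) *There are $\tau_1,\dots,\tau_N\in[0,\infty)$ such that each sequence $\{(\alpha_n-\tau_i\lambda_n)\chi_i(n)\}$ is negligible.*

*In this case $u_{n+1}-y_{r(n)}\to0$, where $y$ is the unique cycle satisfying*

$$\sum_i\big\langle Fy_i+\tau_i(y_i-y_{i-1}),\,y_i'-y_i\big\rangle\ge0\quad\text{for all cycles }y'.\tag{6}$$

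*Proof.* Clearly (a) implies (b). Summation by parts and (C2) show that $\lambda_n(\chi_i(n)-1/N)$ is negligible. Since $\lambda_n-\gamma_n=o(\gamma_n)$, so is $\gamma_n(\chi_i(n)-1/N)$. Hence (c) is equivalent to the negligibility of all the sequences $\alpha_n\chi_i(n)-\tau_i\gamma_n/N$.

Assume (c). Then $\{\alpha_n\}$ is moderate. The set $Z$ of cycles is the fixed point set of the nonexpansive mapping $\mathbf Ty=(T_iy_{i-1})_i$ on $H^N$. For $y,y'\in Z$, the norm of $\Delta_i=y_i-y_i'$ is independent of $i$, so $\langle\Delta_i-\Delta_{i-1},\Delta_i\rangle\ge0$. Therefore

$$\Phi(y)=\big(Fy_i+\tau_i(y_i-y_{i-1})\big)_i$$

is strongly monotone on $Z$, and (6) has a unique solution $y$. Steps 1–3 prove convergence to $y$. Steps 4 and 5 prove that (b) implies (c).

**Step 1.** *For each $y'\in Z$, the sequence $x_n'=u_n-y'_{r(n)-1}$ is bounded, and $\|x_n'\|^2$ has moderate increments.*

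For small $\lambda$, the mapping $u\mapsto u-\lambda Fu$ has Lipschitz constant at most $(1-2\eta\lambda+\kappa^2\lambda^2)^{1/2}\le1-\eta\lambda/2$. Thus, for large $n$,

$$\big\|x_{n+1}'+\alpha_n(y_r'-y_{r-1}')+\gamma_nFy_r'\big\|\le(1-\eta\gamma_n/2)\|x_n'\|.\tag{7}$$

By (c), $\alpha_n$ is at most $M\gamma_n$ plus a negligible term, so Lemma 2.2 gives boundedness. The positive increments of $\|x_n'\|^2$ are then at most $M(\alpha_n+\gamma_n)$. Since the sequence is bounded, its negative increments are moderate too.

**Step 2.** *Let $U_n\in H^N$ have $u_{k+1}$ in position $r(k)$, for $n\le k<n+N$. Every weak cluster point of $\{U_n\}$ lies in $Z$.*

As in [4], comparing steps $n$ and $n+N$ gives, for large $n$,

$$\|u_{n+N+1}-u_{n+1}\|\le(1-\eta\gamma_n/2)\|u_{n+N}-u_n\|+M\big(|\alpha_{n+N}-\alpha_n|+|\lambda_{n+N}-\lambda_n|\big).$$

Hence $u_{n+N}-u_n\to0$ by Lemma 2.2. Also $u_{n+1}-T_{r(n)}u_n\to0$. So $U_n-\mathbf TU_n\to0$, and Lemma 2.3(i) applies.

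**Step 3.** *The sequence $x_n=u_n-y_{r(n)-1}$ tends to $0$.*

Put $X_n=U_n-y$, and let $\{a_n\}$ be real, negligible and moderate. We claim that $a_n\langle E,X_n\rangle$ is negligible for every $E\in H^N$.

The vectors $E$ with this property form a subspace. It is closed because $\{a_n\}$ is moderate and $\{X_n\}$ is bounded. It contains $y'-y$ for each $y'\in Z$, by Step 1, Lemma 2.1(ii) and the identity

$$2\langle y'-y,X_n\rangle=\|U_n-y\|^2-\|U_n-y'\|^2+\|y'-y\|^2.$$

It also contains $(Z-y)^\perp$, since for such $E$ Step 2 gives $\langle E,X_n\rangle\to0$. This proves the claim.

From (7) and the inequality $\|x+z\|^2\le\|x\|^2+2\langle z,x+z\rangle$,

$$\|x_{n+1}\|^2\le(1-\eta\gamma_n/2)\|x_n\|^2-2\sum_i\chi_i(n)\big\langle\alpha_n(y_i-y_{i-1})+\gamma_nFy_i,\,(X_n)_i\big\rangle.$$

Apply the claim to $\alpha_n\chi_i(n)-\tau_i\gamma_n/N$ and to $\gamma_n(\chi_i(n)-1/N)$. It shows that the last sum differs from $\gamma_n\langle\Phi(y),X_n\rangle/N$ by a negligible sequence. By Step 2 and (6), $\liminf\langle\Phi(y),X_n\rangle\ge0$. Lemma 2.2 now gives $x_n\to0$.

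**Step 4.** *If* (b) *holds, then $\{\alpha_n\}$ is moderate.*

Otherwise there are an index $i$ and intervals $I_l$ with $\gamma(I_l)\le1$ and $\sum_{I_l}\alpha_n\chi_i(n)\to\infty$. Let $J(s,t)=(-s,t)$, and consider the decreasing trapezoids

$$\Omega_k=\{(s,t):|t|\le1,\ 1-4^{-k}(2+(-1)^kt)\le s\le1\},\qquad k\ge1.$$

Given $\varepsilon_k\ge0$ with $\sum\varepsilon_k\le1$, define

$$Gv=v+\sum_k\varepsilon_k(P_{\Omega_k}v-v),\qquad T_i=JG,\qquad T_{i+1}=J.$$

Let $F$ and the remaining mappings be the identity, and let $u_0=0$. The mappings are nonexpansive, and they have a cycle because $G$ fixes $(1,0)$. The iterates stay in $S=[-1,1]^2$.

First suppose that $\varepsilon_k>0$ and that all later coefficients vanish. Let $a=(1-3\cdot4^{-k},(-1)^k)$ and $\delta(v)=\operatorname{dist}(v,\Omega_k)$. With constants depending on $k$, every $v\in S$ satisfies

$$\|Gv-v\|\le\delta(v),\qquad\|Gv-a\|^2\le\|v-a\|^2-\varepsilon_k\delta(v)^2,$$

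$$\langle Jv-v,v-a\rangle\le-c\|v-a\|^2+M\delta(v).$$

To check the last inequality, let $v=(s,t)\in\Omega_k$. Its left side is $-2s(s-a_1)$, where $s\ge1/4$ and $s-a_1\ge4^{-k}|t-a_2|$. The inequality extends to $S$ by Lipschitz continuity.

Put $v_n=Ju_n$ if $r(n)=i+1$, and $v_n=u_n$ otherwise. Write $\delta_n=\delta(v_n)$ and $\tilde\alpha_n=\alpha_n(\chi_i(n)+\chi_{i+1}(n))$. Then

$$v_{n+1}=v_n+\chi_i(n)(Gv_n-v_n)+\tilde\alpha_n(Jv_n-v_n)+O(\tilde\alpha_n\delta_n+\gamma_n),$$

and consequently

$$\|v_{n+1}-a\|^2\le(1-2c\tilde\alpha_n)\|v_n-a\|^2-\varepsilon_k\chi_i(n)\delta_n^2+M(\tilde\alpha_n\delta_n+\tilde\alpha_n^2+\gamma_n).$$

When $r(n)=i+1$, we have $\delta_n\le M(\delta_{n-1}+\tilde\alpha_{n-1}+\gamma_{n-1})$. Sum over $I_l$, and use Young's inequality to absorb the products $\tilde\alpha_n\delta_n$. This gives

$$\sum_{I_l}\tilde\alpha_n\|v_n-a\|^2\le M\Big(1+\sum_{I_l}\tilde\alpha_n^2\Big),$$

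with $M$ independent of $l$. Since $\tilde\alpha_n\to0$ and $\sum_{I_l}\tilde\alpha_n\to\infty$, we get $\liminf\|v_n-a\|=0$. So $(-1)^k$ is a cluster point of the second coordinate of $u_n$.

Now set $n_0=1$. Having chosen $n_{k-1}$, put $\varepsilon_k=2^{-k}/(12n_{k-1})$. Choose $n_k>n_{k-1}$ so that, for the mapping with coefficients $\varepsilon_1,\dots,\varepsilon_k$, the second coordinate of $u_{n_k}$ is within $1/4$ of $(-1)^k$. Each step of (1) is nonexpansive here, so adding all later coefficients changes $u_{n_k}$ by at most $3n_k\sum_{j>k}\varepsilon_j<1/4$.

For the resulting $G$, the second coordinate of $u_n$ diverges. A limit along the order would be a cycle, and all points of a cycle have the same second coordinate. This contradicts (b).

**Step 5.** *Statement* (b) *implies* (c).

Fix $j$ and identify $\mathbb R^2$ with $\mathbb C$. Take $Fu=u-1$, $T_ju=\mathrm iu$ and $T_{j+1}u=-\mathrm iu$, and let the other mappings be the identity. Put $v_n=-\mathrm iu_n$ if $r(n)=j+1$, and $v_n=u_n$ otherwise. Then

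$$v_n-v_{n+1}=\alpha_n\big[(1+\mathrm i)\chi_j(n)+(1-\mathrm i)\chi_{j+1}(n)\big]v_n+\gamma_n\big[v_n-1+(1+\mathrm i)\chi_j(n)\big].$$

By (b), $\{v_n\}$ converges along the order. Its increments tend to $0$, so it converges to some $v$. By Step 4 and Lemma 2.1(i), the sequence

$$\alpha_n\big[(1+\mathrm i)\chi_j(n)+(1-\mathrm i)\chi_{j+1}(n)\big]v+\gamma_n\big[v-1+(1+\mathrm i)/N\big]$$

is negligible. Since $\{\gamma_n\}$ is not negligible, $v\ne0$. Divide by $v$ and add the real and imaginary parts. It follows that $\alpha_n\chi_j(n)-\tau_j\gamma_n/N$ is negligible for some real $\tau_j$, which must be nonnegative. ∎

**Remark 3.1.** Suppose in Theorem 3.1 that $F=\theta'$ and $\alpha_n/\lambda_n\to\tau<\infty$. Then (6) says that $y$ minimizes

$$\sum_i\theta(y_i)+\frac\tau4\sum_i\|y_i-y_{i-1}\|^2+\frac\tau2\sum_i\langle y^*_{i+1}-y^*_{i-1},y_i\rangle$$

over all cycles, with $y^*$ held fixed at the limit cycle. For $N=2$ the last sum vanishes, so the relaxation acts exactly as a penalty on the squared length of the cycle.

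For projections the threshold is different, and it can be found without assuming that the order is cyclic or that $\alpha_n\to0$.

**Theorem 3.2.** *Assume (C1)–(C3), and let $T_i=P_i$ in (1). The following are equivalent.*

(a) *For all $H$, $F$, $u_0$ and all nonempty bounded closed convex sets $C_1,\dots,C_N$, $\{u_n\}$ converges along the order.*

(b) *Statement* (a) *holds for $H=\mathbb R^3$ and $Fu=u$.*

(c) *The schedule has a profile $Q$, and $\{\beta_n\rho_n^2\}$ is negligible.*

*If* (c) *holds and the sets, bounded or not, have a $Q$-equilibrium, then the solution $y$ of (5) satisfies*

$$u_n-\sum_jq_{r(n)j}\,y_j\to0,\qquad P_{r(n)}u_n-y_{r(n)}\to0.$$

*Proof.* Steps 1–3 prove the last assertion, and hence that (c) implies (a). Steps 4–7 prove that (b) implies (c).

Assume (c). Define $Yp=\sum_jp_jy_j$ for $p\in\mathbb R^N$, and put $d_i=Yk_i$. Then $y_i=P_i(y_i+d_i)$. Let $\Pi$ be the orthogonal projection onto the span of the $d_i$. Put

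$$w_n=P_ru_n,\quad x_n=u_n-Yp_n,\quad g_n=w_n-y_r,\quad h_n=x_n-g_n,\quad b_n=-\langle g_n,d_r\rangle.$$

The characterization of projections gives $b_n\ge0$ and $\langle g_n,u_n-w_n\rangle\ge0$. The norms of $g_n$, $h_n$ and $Fw_n$ are at most $M(1+\|x_n\|)$, and

$$x_{n+1}=x_n-\beta_nh_n-\gamma_nFw_n.\tag{8}$$

It suffices to prove that $x_n\to0$.

**Step 1.** *For large $n$,*

$$\begin{aligned}\|x_{n+1}\|^2\le{}&\|x_n\|^2-\tfrac12\beta_n(\|h_n\|^2+b_n)-2\gamma_n\big(\eta\|x_n\|^2+\langle Fy_r,x_n\rangle\big)\\&+M\beta_n\big(\rho_n\|\Pi x_n\|+\rho_n^2+\lambda_n^2(1+\|x_n\|)^2\big).\end{aligned}\tag{9}$$

Write $p_n-q_r=t_nk_r+s_n$, where $\|s_n\|=\rho_n$ and $t_n\to0$. By Lemma 2.4, $Ys_n$ lies in the range of $\Pi$. Since

$$u_n-w_n=h_n+(1+t_n)d_r+Ys_n,\tag{10}$$

we have, for large $n$,

$$\langle g_n,h_n\rangle\ge\tfrac12b_n-M\rho_n(\|\Pi x_n\|+\|h_n\|).$$

Moreover,

$$\|x_n-\beta_nh_n\|^2=\|x_n\|^2-\beta_n(2-\beta_n)\|h_n\|^2-2\beta_n\langle g_n,h_n\rangle.$$

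Strong monotonicity gives $\langle Fw_n,g_n\rangle\ge\eta\|g_n\|^2+\langle Fy_r,g_n\rangle$, and hence

$$\langle Fw_n,x_n-\beta_nh_n\rangle\ge\eta\|x_n\|^2+\langle Fy_r,x_n\rangle-M(1+\|x_n\|)\|h_n\|.$$

Square (8), insert these relations, and apply Young's inequality to the terms linear in $\|h_n\|$. This proves (9).

**Step 2.** *The term $\rho_n\|\Pi x_n\|$ can be absorbed over blocks, and $\{x_n\}$ is bounded.*

Fix $\ell\ge L$, and split the indices into consecutive blocks $I_j=[n_j,n_{j+1})$ with $\ell\le\sum_{I_j}\beta_n\le\ell+1$. The constant $M$ may now depend on $\ell$. Put

$$\xi_j=x_{n_j},\qquad\omega_j=1+\|\xi_j\|,\qquad\Gamma_j=\gamma(I_j),$$

$$D_j=\sum_{I_j}\beta_n(\|h_n\|^2+b_n),\qquad R_j=\sum_{I_j}\beta_n\rho_n^2,\qquad f_j=\sum_{I_j}\gamma_nFy_{r(n)}.$$

Then $\Gamma_j\to0$ and $R_j\to0$, and $\{R_j\}$ is negligible relative to $\{\Gamma_j\}$. By (8), $1+\|x_{n+1}\|\le(1+M\beta_n)(1+\|x_n\|)$. So for $n\in I_j$,

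$$1+\|x_n\|\le M\omega_j,\qquad\|x_n-\xi_j\|\le M\big(\sqrt{D_j}+\Gamma_j\omega_j\big).\tag{11}$$

By (C3), for each $i$ there is $m=m(i,j)\in I_j$ with

$$r(m)=i,\qquad\|h_m\|^2+b_m\le D_j.\tag{12}$$

For this index, $\langle x_m,d_i\rangle=\langle h_m,d_i\rangle-b_m$. Together with (11), this bounds all the products $\langle x_n,d_i\rangle$ and gives

$$\|\Pi x_n\|\le M\big(\sqrt{D_j}+D_j+\Gamma_j\omega_j\big),\qquad n\in I_j.$$

Now sum (9) over $I_j$, for large $j$. Since $\sum_{I_j}\beta_n\rho_n\le M\sqrt{R_j}\to0$, the terms containing $\Pi x_n$ contribute at most $D_j/8+MR_j+M\Gamma_j^2\omega_j^2$. By (11), replacing $x_n$ by $\xi_j$ in the terms with factor $2\gamma_n$ costs at most $D_j/8+M\Gamma_j^2\omega_j^2$. Therefore

$$\|\xi_{j+1}\|^2\le(1-2\eta\Gamma_j)\|\xi_j\|^2-\tfrac14D_j-2\langle f_j,\xi_j\rangle+MR_j+o(\Gamma_j)\,\omega_j^2.\tag{13}$$

As $\|f_j\|\le M\Gamma_j$, the right side is eventually at most $(1-\eta\Gamma_j)\|\xi_j\|^2+M\Gamma_j+MR_j$. Lemma 2.2 and (11) show that $B=\sup_n\|x_n\|$ is finite. Note that $B$ does not depend on $\ell$.

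**Step 3.** *$x_n\to0$.*

Put $f=\sum\pi_iFy_i$. Suppose that $D_j\to0$ and $\xi_j\rightharpoonup z$ along a subsequence. For $m=m(i,j)$, (10)–(12) give $w_m\rightharpoonup y_i+z$ and $u_m-w_m\to d_i$. Passing to the limit in $\langle u_m-w_m,v-w_m\rangle\le0$, for $v\in C_i$, yields $y_i+z=P_i(y_i+d_i+z)$. Thus $(y_i+z)_i$ is a $Q$-equilibrium, and $\langle f,z\rangle\ge0$ by (5).

Consequently, for each $\varepsilon>0$ there is $\delta>0$ such that, for large $j$, $D_j\le\delta$ implies $\langle f,\xi_j\rangle\ge-\varepsilon$. Since $\Gamma_j\to0$, in both cases $D_j\le\delta$ and $D_j>\delta$ we eventually have

$$-\tfrac14D_j-2\Gamma_j\langle f,\xi_j\rangle\le2\varepsilon\Gamma_j.$$

Let $\Lambda_j=\sum_{I_j}|\lambda_{n+1}-\lambda_n|$. On $I_j$, each $\lambda_n$ is within $\Lambda_j$ of $\min_{I_j}\lambda_n\le\Gamma_j/\ell$. So (3) gives, for large $j$,

$$\|f_j-\Gamma_jf\|\le M_1\Gamma_j/\ell+M\Lambda_j,$$

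where $M_1$ is independent of $\ell$. Insert both estimates into (13). By (C2) and Lemma 2.2, and since $\varepsilon$ is arbitrary,

$$\limsup\|\xi_j\|^2\le M_1B/(\eta\ell).$$

By (9), $\|x_n\|^2\le\|\xi_j\|^2+o(1)$ for $n\in I_j$. Hence $\limsup\|x_n\|^2$ obeys the same bound. Letting $\ell\to\infty$ proves sufficiency.

From here on we assume (b), and the notation of Steps 1–3 is released.

**Step 4.** *A profile exists, and a failure of* (c) *can be seen in a plane.*

Fix $j$ and a unit vector $e$. Take $C_j=\{e\}$, and $C_i=\{0\}$ for $i\ne j$. Lemma 2.3(iii) gives $u_n-(p_n)_je\to0$. So $\{p_n\}$ converges along the order, and the schedule has a profile $Q$.

Suppose that $\{\beta_n\rho_n^2\}$ is not negligible. Choose a linear functional $\varphi$ with $\varphi(k_i)\ne0$ for all $i$, and put $Y_jp=(\varphi(p),p_j)$. The quadratic form $p\mapsto\sum_j\operatorname{dist}(Y_jp,\mathbb RY_jk_i)^2$ vanishes exactly on $\mathbb Rk_i$. It therefore dominates a positive multiple of $\operatorname{dist}(p,\mathbb Rk_i)^2$. Hence there is one map $Y=Y_j$ for which, with

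$$y_i=Ye_i,\qquad d_i=Yk_i\ne0,\qquad\tilde\rho_n=\operatorname{dist}(Yp_n-y_r,\mathbb Rd_r),$$

the sequence $\{\beta_n\tilde\rho_n^2\}$ is not negligible. Fix $\varepsilon_0>0$ such that

$$\sum_I\beta_n\tilde\rho_n^2>\varepsilon_0(1+\gamma(I))\tag{14}$$

for intervals $I$ with arbitrarily large minimum.

**Step 5.** *Construction of the test sets.*

Let $\nu_i=d_i/\|d_i\|$, and let $B_i\subset\mathbb R^2$ be the closed unit disc centered at $-\nu_i$. Let $\mathcal K$ be the space of tuples $(A_i^+,A_i^-)_{i=1}^N$ of compact convex sets with $0\in A_i^\pm\subset B_i$. It is complete in the Hausdorff metric. To each tuple associate

$$C_i=\operatorname{conv}\Big(\big((y_i+2A_i^+)\times\{1\}\big)\cup\big((y_i+2A_i^-)\times\{-1\}\big)\Big)\subset\mathbb R^3.$$

The section of $C_i$ at height $s\in[-1,1]$ is $y_i+(1+s)A_i^++(1-s)A_i^-$.

Run (1) with $Fu=u$ and $u_0=0$. Write

$$u_n=(x_n,t_n),\quad P_ru_n=(y_r+g_n,s_n),\quad\xi_n=x_n-y_r-g_n,\quad\delta_n=x_n-Yp_n.$$

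Then $|t_n|\le1$ and

$$\delta_{n+1}=\alpha_n\delta_n+\beta_n\big(g_n-\lambda_n(y_r+g_n)\big),\tag{15}$$

$$t_{n+1}=(1-\gamma_n)t_n+\beta_n(1-\lambda_n)(s_n-t_n).\tag{16}$$

Testing the projection against $(y_r,t_n)\in C_r$ gives $(s_n-t_n)^2\le\langle\xi_n,g_n\rangle$. Since $g_n\in2B_r$, we also have $\langle g_n,\nu_r\rangle\le-\|g_n\|^2/4$. Substituting $\xi_n=d_r+\delta_n+Y(p_n-q_r)-g_n$ yields

$$(1+\|d_r\|/4)\|g_n\|\le\|\delta_n\|+o(1).$$

By (15) and Lemma 2.3(iii), $\delta_n\to0$. Thus, for every tuple in $\mathcal K$,

$$g_n\to0,\qquad\xi_n-d_{r(n)}\to0,\qquad t_{n+1}-t_n\to0.\tag{17}$$

Call a tuple *rising* if each $A_i^+$ contains all points of $B_i$ near $0$, and each $A_i^-$ is the convex hull of a finite set.

**Step 6.** *There is $\vartheta>0$ such that, for every rising tuple, $t_n>\vartheta$ infinitely often.*

Every nonzero $v\in B_i$ has $\langle d_i,v\rangle<0$. By (17), for large $n$ the functional $\langle\xi_n,\cdot\rangle$ therefore attains its maximum on $A_r^-$ only at $0$. On $A_r^+$ its unique maximizer and its maximum are

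$$a_n=\xi_n/\|\xi_n\|-\nu_r\to0,\qquad\sigma_n=\tfrac12\|\xi_n\|\,\|a_n\|^2.$$

The point $P_ru_n$ maximizes $\langle(\xi_n,t_n-s_n),\cdot\rangle$ on $C_r$. It follows that $g_n=(1+s_n)a_n$, and that $s_n$ maximizes $s\mapsto s(\sigma_n+t_n-s_n)$ on $[-1,1]$. Hence $s_n=\min\{1,t_n+\sigma_n\}$.

Suppose that $t_n\le\vartheta$ for large $n$, where $0<\vartheta<1/2$. Then eventually $s_n-t_n=\sigma_n\ge0$. By (16), $\liminf t_n\ge0$, so eventually $|t_n|\le\vartheta$. Summing (16) gives

$$\sum_I\beta_n\sigma_n\le4\vartheta(1+\gamma(I))$$

when $m=\min I$ is large. By (15) and convexity of the squared norm,

$$\sum_I\beta_n\|\delta_n\|^2\le\|\delta_m\|^2+M\sum_I\beta_n(\sigma_n+\lambda_n^2).$$

Finally, $Yp_n-y_r=\xi_n+g_n-\delta_n$, so $\tilde\rho_n\le\|\delta_n\|+(2+\|\xi_n\|)\|a_n\|$. Combining these estimates, for large $m$ we get

$$\sum_I\beta_n\tilde\rho_n^2\le M_2\vartheta(1+\gamma(I)).$$

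The required size of $m$ depends on the tuple, but $M_2$ depends only on $Y$ and $Q$. Any $\vartheta<\min\{1/2,\varepsilon_0/M_2\}$ thus contradicts (14).

**Step 7.** *Some tuple contradicts* (b).

Rising tuples are dense in $\mathcal K$. Indeed, replace $A_i^+$ by its convex hull with a small neighborhood of $0$ in $B_i$, and replace $A_i^-$ by the convex hull of a fine finite net containing $0$. Interchanging all $A_i^+$ and $A_i^-$ changes the sign of $t_n$. Each $t_n$ depends continuously on the tuple, since the projection onto a compact convex set is jointly continuous in the point and the set. Hence the sets

$$\mathcal U_m^\pm=\{\text{tuples}:\ \pm t_n>\vartheta\text{ for some }n\ge m\}$$

are open and dense. By Baire's theorem, some tuple belongs to all of them. For this tuple, (17) shows that every point of $[-\vartheta,\vartheta]$ is a cluster point of $\{t_n\}$. But a sequence that converges along the order has at most $N$ cluster points. ∎

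**Corollary 3.1.** *Let the order be cyclic, assume (C1) and (C2), and let $\alpha_n\to\alpha\in[0,1)$. If $N=2$, the statements of Theorem 3.2 hold. If $N\ge3$, they hold if and only if $\{(\alpha_n-\alpha)^2\}$ is negligible.*

*Proof.* Condition (C3) holds. Let $q_1,\dots,q_N$ be the unique periodic solution of $q_{i+1}=\alpha q_i+(1-\alpha)e_i$, and put $S_n=p_n-q_{r(n)}$. Then

$$S_{n+1}=\alpha_nS_n+(\alpha_n-\alpha)k_{r(n)}.\tag{18}$$

Thus $S_n\to0$, and $Q$ is the profile. If $N=2$, then $\rho_n=0$.

Let $N\ge3$. As $\sup\alpha_n<1$, (18) gives

$$\sum_I\|S_n\|^2\le M\Big(\|S_{\min I}\|^2+\sum_I(\alpha_n-\alpha)^2\Big).$$

Since $\rho_n\le\|S_n\|$, the condition is sufficient. Conversely, $S_{n+1}$ is within $\rho_n$ of $\mathbb Rk_{r(n)}$ and within $\rho_{n+1}$ of $\mathbb Rk_{r(n+1)}$. These lines are distinct, so $\|S_{n+1}\|\le M(\rho_n+\rho_{n+1})$. By (18), $|\alpha_n-\alpha|\le M(\rho_{n-1}+\rho_n+\rho_{n+1})$, which proves necessity. ∎

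**Remark 3.2.** For $\alpha=0$, the $Q$-equilibria are the cycles, and (5) is (6) with all $\tau_i=0$. The choice $\alpha_n=(n+2)^{-1/2}$, $\lambda_n=(n+2)^{-1}$ satisfies all control conditions of Theorem 1.1. Yet there are three compact convex sets in $\mathbb R^3$ for which its iterates have a continuum of cluster points.

## 4. Application to the Constrained Generalized Pseudoinverse

Let $C_1,\dots,C_N$ be nonempty, closed and convex. Let $\theta:H\to\mathbb R$ be differentiable, with $\theta'$ Lipschitzian and strongly monotone. On $H^N$ define

$$K=C_1\times\dots\times C_N,\qquad(Ay)_i=y_i-\frac1N\sum_jy_j,\qquad\Theta(y)=\sum_i\theta(y_i).$$

Suppose that the set of minimizers of $\|Ay\|$ over $K$ is nonempty. The minimizer $\hat y$ of $\Theta$ on this set is the value $\hat A_{K,\Theta}(0)$ of the $K$-constrained generalized pseudoinverse [3, 4]. Its mean $\hat x=N^{-1}\sum_i\hat y_i$ minimizes $\sum_i\operatorname{dist}(x,C_i)^2$. Algorithm (1) can compute both with one projection per step.

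**Theorem 4.1.** *Let $N\ge3$, $T_i=P_i$ and $F=\theta'$. Assume (C1), (C2), $\alpha_n\to1$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$.*

(i) *The cyclic order satisfies (C3). If $\{\beta_n^3\}$ is negligible, then in this order $u_n\to\hat x$ and $P_{r(n)}u_n-\hat y_{r(n)}\to0$ whenever $\hat y$ exists.*

(ii) *If $\{\beta_n^3\}$ is not negligible, then for every order satisfying (C3) there are compact convex sets in $\mathbb R^3$ and a starting point for which $\{u_n\}$ diverges, with $\theta=\|\cdot\|^2/2$.*

*Proof.* (i) Let $w=(1/N,\dots,1/N)$, and choose a periodic sequence with $\zeta_{n+1}-\zeta_n=e_{r(n)}-w$. Summation by parts bounds $\sum_I\beta_n(e_{r(n)}-w)$ uniformly in $I$, which gives (C3). The bounded sequence $E_n=p_n-w-\beta_n\zeta_n$ satisfies

$$E_{n+1}=\alpha_nE_n-\beta_n^2\zeta_n+(\beta_n-\beta_{n+1})\zeta_{n+1}.$$

By convexity,

$$\|E_{n+1}\|^2\le\alpha_n\|E_n\|^2+M\beta_n^3+M|\beta_{n+1}-\beta_n|.$$

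Hence $E_n\to0$, and summation shows that $\{\beta_n\|p_n-w\|^2\}$ is negligible. So Theorem 3.2(c) holds, with all rows of $Q$ equal to $w$.

Since $A^*A=A$, the minimizers of $\|Ay\|$ over $K$ are the solutions of $y=P_K(y-Ay)$. These are exactly the $Q$-equilibria, and (5) is the optimality condition for $\hat y$. Theorem 3.2 gives the conclusion.

(ii) Suppose that $\{u_n\}$ always converges. By Step 4 in the proof of Theorem 3.2, $p_n$ converges to a vector $w$. All rows of the profile equal $w$, so its entries are positive by Lemma 2.4. By Theorem 3.2, $\{\beta_n\rho_n^2\}$ is negligible.

Put $\Psi(v)=\sum_jv_j^3$. Since $N\ge3$,

$$\Psi(-k_i)=\Big(\sum_{j\ne i}w_j\Big)^3-\sum_{j\ne i}w_j^3>0.$$

Write $S_n=p_n-w=t_nk_r+s_n$, with $s_n\perp k_r$ and $\|s_n\|=\rho_n$. Then $S_{n+1}=S_n-\beta_n(k_r+S_n)$. Expanding the cubic gives

$$\frac{\Psi(S_{n+1})-\Psi(S_n)}{\beta_n}=\Psi(-k_r)(3t_n^2-3t_n\beta_n+\beta_n^2)+O\big(\rho_n(\|S_n\|+\beta_n)\big)+o\big(\|S_n\|^2+\beta_n^2\big).$$

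The form $3t^2-3t\beta+\beta^2$ is positive definite, and $\|S_n\|^2=t_n^2\|k_r\|^2+\rho_n^2$. By Young's inequality, for large $n$,

$$c\beta_n^3\le\Psi(S_{n+1})-\Psi(S_n)+M\beta_n\rho_n^2.$$

The right side is negligible, and hence so is $\{\beta_n^3\}$. ∎

**Remark 4.1.** For $\beta_n=(n+2)^{-a}$ and $\lambda_n=(n+2)^{-b}$, with $a,b>0$ and $a+b\le1$, the exact condition is $b<2a$. The analysis in [12], which treats more general nonsmooth functions in finite dimensions, requires the step to be of smaller order than the regularization parameter. Here that corresponds to $b<a$.
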